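# BISECTION METHODS FOR BOUND-CONSTRAINED NONLINEAR EQUATIONS WITH REGULAR JACOBIAN ENCLOSURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems of $n$ nonlinear equations on a bounded box are studied under the assumption that the Jacobian stays nonsingular when its columns are evaluated at different points. For smooth separable systems this is ordinary nonsingularity. A feasible, derivative-free bisection method is shown to locate the root, if there is one, within $\varepsilon$ after solving at most $n\lceil\log_2(\kappa/\varepsilon)\rceil+1$ piecewise linear systems. Here $\kappa$ is a condition number and the box is scaled to the unit cube. For separable systems, and for systems with boundedly many unknowns per equation and a regular interval Jacobian, each subproblem is a P-matrix linear complementarity problem of polynomial size. Moreover, $n\log_2(1/\varepsilon)$ evaluations, plus a number independent of $\varepsilon$, suffice for separable systems evaluated termwise and for arbitrary systems with a known regular interval Jacobian. No deterministic method lowers the coefficient $n$ over either class.

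**Key words.** bound-constrained nonlinear systems, multidimensional bisection, regular interval matrices, linear complementarity, evaluation complexity.

**1. Introduction.** Discretized semilinear boundary value problems, resistive circuits and models of chemical processes lead to equations whose unknowns are meaningful only between given bounds. We consider the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is a compact box with nonempty interior and $F:\Omega\to\mathbb R^n$ is Lipschitz continuous. The mapping may be evaluated only in $\Omega$.

Feasible trust-region methods, such as those of Bellavia and Morini [2] and Kanzow and Klug [12], reduce $f=\frac12\|F\|_2^2$. Their global theory yields stationary points of $f$ on $\Omega$. A nonsingular Jacobian makes an interior stationary point a root, but it does not do so on the boundary. For instance, on $[0,5]^2$ the mapping

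$$F(x)=(x_1+x_2-5,\; x_1-x_1^2+2x_2+10)$$

has Jacobian determinant $1+2x_1\ge1$ and the root $(4,1)$. Yet $\nabla f(0)=(5,15)$, so the origin is a strict local minimizer. The methods of [2] also need products with the transposed Jacobian. This raises two questions. When can the root itself be found from feasible function values, and at what cost?

Some hypothesis is needed, since general fixed point problems require exponentially many evaluations [10]. For contractions there has been substantial recent progress. Chen, Li and Yannakakis [4] need $O(n\log(1/\varepsilon))$ evaluations in the $\ell_\infty$-norm. A bound quadratic in $n$ holds in every $\ell_p$-norm [9], polynomial-time algorithms are given in [23], and lower bounds of order $n\log(1/\varepsilon)/\log n$ for nonexpansive maps appear in [24].

We assume neither contractivity nor monotonicity. For smooth $F$ our hypothesis is

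$$\det[\partial_1F(y^1),\dots,\partial_nF(y^n)]\ne0\qquad\text{for all } y^1,\dots,y^n\in\Omega. \tag{1.2}$$

It covers two classical situations. The first is that of a *separable* mapping

$$F(x)=\gamma_1(x_1)+\dots+\gamma_n(x_n), \tag{1.3}$$

with vector-valued terms $\gamma_j$. Then (1.2) says only that $F'$ is nonsingular on $\Omega$. The example above and the circuit equations of [20] have the form (1.3). The second is that $F'(\Omega)$ lies in a *regular interval matrix*, that is, one with no singular member. This is the basic uniqueness test of interval analysis [16, 19]. The usual convergence theorems for interval Newton iterations assume more than regularity [16], and generalized bisection [13] may have to examine exponentially many boxes.

In this paper we introduce a bisection method that keeps a list of nodes on each axis. It finds the zero of the corresponding piecewise linear interpolant and halves the $n$ intervals containing that zero. With $\Omega$ scaled to the unit cube, we prove the following.

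- Under (1.2), after at most $nm$ refinements the method returns the exact zero of the interpolant on the uniform grid with $2^m$ intervals per axis. Accuracy $\varepsilon$ is reached with $m=\lceil\log_2(\kappa/\varepsilon)\rceil$.
- For separable systems satisfying (1.2), each iteration needs one evaluation of the terms in (1.3) and one linear complementarity problem with a P-matrix (P-LCP). A polynomial reduction to the P-LCP also holds under interval regularity, if each equation has boundedly many unknowns or if the regular enclosure is the one computed by forward interval differentiation.
- The leading term $n\log_2(1/\varepsilon)$ in the number of evaluations is optimal among deterministic methods, already for smooth separable systems with two unknowns per equation. A second method attains this term for every system with a known regular interval enclosure.

We know of no polynomial-time algorithm for the P-LCP, and we do not provide one. The P-LCP is itself a special case of (1.1) under our assumptions, so this difficulty cannot be avoided. The second method is efficient in evaluations only. For nonseparable mappings, pointwise nonsingularity of $F'$ is not enough for our results.

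Several ingredients come from earlier work. Piecewise linear approximation with refinement underlies simplicial methods [1], which Kojima [14] specialized to separable mappings. Hochbaum and Shanthikumar [11] reduced separable convex optimization to linear optimization by a proximity theorem that localizes all coordinates at once. Here an iteration localizes only one coordinate, and we never learn which. Progress of this kind drives Clarkson's algorithm [5], its application to generalized P-LCPs [7], and the method of [23]. Explicitly given piecewise linear problems are related to the P-LCP in [3, 8, 19, 22]. Our second method adapts the balanced points of [4].

In §2 we state the assumptions, and in §3 we describe the method. Its convergence is analyzed in §4. In §5 we determine the evaluation complexity, and in §6 we reduce the subproblems to linear complementarity problems.

**1.1. Notation.** After scaling the variables we take $\Omega=[0,1]^n$. The symbol $\|\cdot\|$ denotes the $\infty$-norm and its induced matrix norm, and $P$ is the componentwise projection onto $\Omega$. The vectors $e_j$ form the standard basis, $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. Iterates carry superscripts. A P-matrix is a matrix whose principal minors are all positive. Tolerances $\varepsilon$ lie in $(0,1)$.

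**2. Preliminaries.** We state the assumptions without derivatives. An *enclosure* of $F$ is a set

$$\mathcal A=\{A\in\mathbb R^{n\times n}: Ae_j\in C_j,\ j=1,\dots,n\},$$

where $C_j\subset\mathbb R^n$ is compact and convex and contains all quotients

$$\frac{F(x+te_j)-F(x)}{t},\qquad x,\ x+te_j\in\Omega,\quad t\neq0.$$

It is an interval matrix if every $C_j$ is a box, and it is *regular* if all its members are nonsingular. Regularity corresponds to the column W-property of [22].

Assumption 1: $F$ has a regular enclosure $\mathcal A$.

Assumption 2: $F$ has a regular enclosure $\mathcal A$ that is an interval matrix.

Assumption 1 is in force throughout. The stronger Assumption 2 is used only where stated. We put

$$\chi=\max_{A\in\mathcal A}\|A\|,\qquad \mu^{-1}=\max_{A\in\mathcal A}\|A^{-1}\|,\qquad \kappa=\chi/\mu\ge1.$$

LEMMA 2.1. *If $F$ is continuously differentiable, Assumption 1 is equivalent to (1.2). If $F$ is also separable, it is equivalent to the nonsingularity of $F'$ on $\Omega$.*

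*Proof.* In any enclosure $C_j$ contains $\partial_jF(\Omega)$, so Assumption 1 implies (1.2). Conversely, let $C_j$ be the convex hull of $\partial_jF(\Omega)$. This defines an enclosure, because difference quotients are averages of derivatives. The determinant in (1.2) has constant sign on the connected set $\Omega^n$. By multilinearity, the determinant of each member of $\mathcal A$ is a convex combination of such determinants, so it is nonzero.

For separable $F$, the matrix in (1.2) equals $F'(y)$ with $y_j=y^j_j$. $\square$

Fix $A_0\in\mathcal A$. One may take the matrix with columns $F(e_j)-F(0)$, which belongs to every enclosure. As in Robinson's normal map [18], we extend $F$ to $\mathbb R^n$ by

$$\widetilde F(x)=F(Px)+A_0(x-Px). \tag{2.1}$$

An evaluation of $\widetilde F$ costs one feasible evaluation of $F$.

LEMMA 2.2. *The mapping $G=\widetilde F$ satisfies*

$$G(x)-G(y)\in\{A(x-y):A\in\mathcal A\}\qquad\text{for all }x,y\in\mathbb R^n. \tag{2.2}$$

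*Every $G:\mathbb R^n\to\mathbb R^n$ satisfying (2.2) has exactly one zero, and*

$$\mu\|x-y\|\le\|G(x)-G(y)\|\le\chi\|x-y\|. \tag{2.3}$$

*Proof.* For $t\ne0$ we have $P(y+te_j)-Py=\theta te_j$ with $\theta\in[0,1]$. Hence, for some $c\in C_j$,

$$\widetilde F(y+te_j)-\widetilde F(y)=t\,\big(\theta c+(1-\theta)A_0e_j\big)\in tC_j.$$

Changing one coordinate at a time gives (2.2).

Inequality (2.3) is immediate from (2.2). It shows that $G$ is continuous and injective and has closed range. The range is open by invariance of domain, so it is $\mathbb R^n$. $\square$

We write $x^*$ for the zero of $\widetilde F$. Problem (1.1) is solvable if and only if $x^*\in\Omega$, and then $x^*$ is its only solution.

**3. A bisection method.** A *grid* $T=(T_1,\dots,T_n)$ consists of finite sets $T_j\subset[0,1]$ containing $0$ and $1$. The *cells* of $T_j$ are $(-\infty,0)$, $[1,\infty)$, and the intervals $[a,b)$ between consecutive nodes.

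For a threshold $\tau\in[0,1)$ we define a rounding. If $t$ lies in a bounded cell $[a,b)$ of $T_j$, then

$$R^T_j(t,\tau)=\begin{cases}b&\text{if }\tau<(t-a)/(b-a),\\ a&\text{otherwise.}\end{cases}$$

In the unbounded cells we set $R^T_j(t,\tau)=t$. For each $\tau$ the rounding is nondecreasing in $t$ and fixes the nodes. Moreover,

$$\int_0^1R^T_j(t,\tau)\,d\tau=t. \tag{3.1}$$

Let $R^T(x,\tau)$ have components $R_j^T(x_j,\tau)$, with the same threshold in every coordinate. Our model is

$$F_T(x)=\int_0^1\widetilde F(R^T(x,\tau))\,d\tau=\int_0^1F(R^T(Px,\tau))\,d\tau+A_0(x-Px). \tag{3.2}$$

On $\Omega$ this is the piecewise linear interpolant of $F$ on the Freudenthal–Kuhn triangulation [1], written in the form of the Lovász extension [15].

To see this, take a box of the grid with local coordinates $y_j=(x_j-a_j)/(b_j-a_j)$. On the simplex $y_{\pi(1)}\ge\dots\ge y_{\pi(n)}$, formula (3.2) reads

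$$F_T(x)=F(v^0)+\sum_{k=1}^n y_{\pi(k)}\big(F(v^k)-F(v^{k-1})\big). \tag{3.3}$$

Here $v^0=a$, and $v^k$ is obtained from $v^{k-1}$ by raising coordinate $\pi(k)$ to $b_{\pi(k)}$.

We show in §4 that $F_T$ has a unique zero. The procedure is the following.

PIECEWISE LINEAR BISECTION (PLB) METHOD

Input parameter: an integer $m\ge1$.

Set $T_j=\{0,1\}$ for $j=1,\dots,n$.

For $k=0,1,\dots$

1. Compute the zero $x^k$ of $F_T$.
2. For each $j$, find the cell of $T_j$ containing $x^k_j$. If it is bounded and longer than $2^{-m}$, add its midpoint to $T_j$.
3. If no node was added, return $x^k$.

The method needs no derivatives and no knowledge of $\mathcal A$, and it evaluates $F$ only at grid points of $\Omega$. No cell is ever discarded, so a later iterate may return to a region left earlier. The implementation of Step 1 is deferred to §6.

**4. Convergence analysis.** The analysis rests on a comparison of interpolants built on different grids.

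LEMMA 4.1. *Let $S,T$ be grids and $x,y\in\mathbb R^n$. Suppose that, for each $j$, the function*

$$d_j(\tau)=R^T_j(x_j,\tau)-R^S_j(y_j,\tau)$$

*is either nonnegative for all $\tau$ or nonpositive for all $\tau$. Then $F_T(x)-F_S(y)=A(x-y)$ for some $A\in\mathcal A$.*

*Proof.* Both roundings are step functions of $\tau$. By Lemma 2.2 there are step functions $c_j(\tau)\in C_j$ such that

$$\widetilde F(R^T(x,\tau))-\widetilde F(R^S(y,\tau))=\sum_jc_j(\tau)d_j(\tau).$$

By (3.1), $\int_0^1d_j=x_j-y_j$. If $x_j\ne y_j$, then $d_j/(x_j-y_j)$ is a probability density. Convexity of $C_j$ gives

$$\int_0^1c_j(\tau)d_j(\tau)\,d\tau=(x_j-y_j)\,\bar c_j,\qquad \bar c_j\in C_j.$$

If $x_j=y_j$, then $d_j=0$ almost everywhere, and the same identity holds with any $\bar c_j\in C_j$. Take $A=[\bar c_1,\dots,\bar c_n]$. $\square$

When $S=T$, the hypothesis holds for all $x,y$ because the rounding is monotone. Thus $F_T$ satisfies (2.2), and Step 1 is well defined.

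Let $U$ be the uniform grid of mesh $h=2^{-m}$, and let $z$ be the zero of $F_U$. Every grid generated by the method satisfies $T_j\subset U_j$. We call a cell *coarse* if it is bounded and longer than $h$. Every other cell of $T_j$ is also a cell of $U_j$.

LEMMA 4.2. *Let $T$ be a grid generated by the PLB method, and let $x$ be the zero of $F_T$. Then either $x=z$, or $x_j$ and $z_j$ lie in the same coarse cell of $T_j$ for some $j$.*

*Proof.* Suppose there is no such $j$. We check the hypothesis of Lemma 4.1 with $S=U$ and $y=z$.

If $x_j$ and $z_j$ lie in the same cell of $T_j$, that cell is not coarse. The two roundings coincide on it, and monotonicity shows that $d_j$ does not change sign.

If they lie in different cells and $x_j<z_j$, there is a node $t\in T_j\subset U_j$ with $x_j<t\le z_j$. For every $\tau$,

$$R_j^T(x_j,\tau)\le R_j^T(t,\tau)=t=R_j^U(t,\tau)\le R_j^U(z_j,\tau).$$

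The case $z_j<x_j$ is symmetric.

Lemma 4.1 now gives $0=F_T(x)-F_U(z)=A(x-z)$ with $A$ nonsingular. Hence $x=z$. $\square$

We can now prove the main convergence result.

THEOREM 4.1. *Under Assumption 1, the PLB method stops at an index $k\le nm$ and returns $x^k=z$. Every set $T_j$ has at most $nm+2$ nodes, and*

$$\|\widetilde F(z)\|\le\chi\,2^{-m},\qquad \|z-x^*\|\le\kappa\,2^{-m}. \tag{4.1}$$

*Proof.* If the method stops at iteration $k$, no coordinate of $x^k$ lies in a coarse cell. Lemma 4.2 gives $x^k=z$.

Suppose it does not stop at iteration $k$. Then $x_j^k$ and $z_j$ share a coarse cell for some $j$. This follows from Lemma 4.2 if $x^k\neq z$, and from the failure of the stopping test if $x^k=z$. Step 2 halves that cell.

For a given $j$, the cell containing $z_j$ can be halved at most $m$ times. So at most $nm$ iterations fail to stop, and each adds at most one node to each $T_j$.

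Finally, $\|R^U(z,\tau)-z\|\le h$ for all $\tau$. By (2.3) and (3.2),

$$\mu\|z-x^*\|\le\|\widetilde F(z)\|=\|\widetilde F(z)-F_U(z)\|\le\chi h.\qquad\square$$

Take $m=\lceil\log_2(\kappa/\varepsilon)\rceil$. If (1.1) is solvable, $Pz$ is within $\varepsilon$ of its solution. If $\|z-Pz\|>\varepsilon$, then (1.1) has no solution.

For a separable mapping, a *termwise evaluation* at $x$ returns $\gamma_1(x_1),\dots,\gamma_n(x_n)$.

COROLLARY 4.1. *Let $F$ be separable and satisfy Assumption 1. The PLB method locates $x^*$ within $\varepsilon$ using at most $n\lceil\log_2(\kappa/\varepsilon)\rceil+2$ termwise evaluations.*

*Proof.* Take $A_0e_j=\gamma_j(1)-\gamma_j(0)$. By (3.2), $F_T$ is determined by the values of each $\gamma_j$ on $T_j$. Two evaluations supply the initial values. One more per refinement supplies the values at all new nodes. $\square$

**5. Evaluation complexity.** Without separability, Step 1 may need many values of $F$. We first show that the leading term in Corollary 4.1 can still be attained when a regular interval enclosure is known. The proof follows the balancing idea of [4]. The pyramids of the $\ell_\infty$-norm used there are replaced by the cones on which a row of the enclosure has a definite sign.

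THEOREM 5.1. *Let Assumption 2 hold with a known enclosure, and let (1.1) be solvable. There is a deterministic method that locates $x^*$ within $\varepsilon$ using at most*

$$n\log_2(3\kappa^2/\varepsilon)+1$$

*evaluations of $F$ in $\Omega$.*

*Proof.* Choose any $A_0\in\mathcal A$ in (2.1). For $d\in\mathbb R^n$, let $\rho_i(d)$ be the element of least modulus of the interval $\{(Ad)_i:A\in\mathcal A\}$. It depends continuously on $d$. The rows of an interval matrix vary independently, so $\rho(d)=Ad$ for some $A\in\mathcal A$. Hence $\|\rho(d)\|\ge\mu\|d\|$.

For $d\neq0$ define

$$\psi_i(d)=\operatorname{sign}(\rho_i(d))\Big(|\rho_i(d)|-\frac\mu2\|d\|\Big)^+,\qquad \phi(d)=\frac{\psi(d)}{\|\psi(d)\|_1},$$

and set $\phi(0)=0$. Away from the origin $\phi$ is well defined and continuous, and

$$\phi_i(d)\ne0\quad\Longrightarrow\quad \operatorname{sign}(\phi_i(d))\,(Ad)_i>\frac\mu2\|d\|\quad\text{for all }A\in\mathcal A. \tag{5.1}$$

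Let $w$ be a probability density on $\Omega$. By dominated convergence, the mapping

$$\Phi_w(x)=\int_\Omega\phi(x-y)w(y)\,dy$$

is continuous. If $\|x\|\ge2\kappa+1$ and $y\in\Omega$, then $\|A_0y\|\le\chi\le\mu\|x-y\|/2$. So (5.1) gives $\phi(x-y)^TA_0x>0$. Thus $A_0^T\Phi_w$ points outward on a large sphere, and Brouwer's theorem shows that $\Phi_w$ has a zero.

Start from $w_0=1$. At step $k$ choose a zero $x^k$ of $\Phi_{w_k}$, evaluate $\widetilde F(x^k)$, and let $s^k$ be its sign vector. Set

$$w_{k+1}(y)=w_k(y)\big(1+(s^k)^T\phi(x^k-y)\big).$$

This is again a probability density, since $\|\phi\|_1\le1$ and $\Phi_{w_k}(x^k)=0$.

Put $\delta=\varepsilon/\kappa$, and suppose that $\|x^k-x^*\|>\delta$ for $k=0,\dots,N-1$. Let $y\in\Omega$ satisfy $\|y-x^*\|\le\delta/(3\kappa)$. For $d=x^k-y$ we have $\|d\|>2\delta/3$, and so

$$\|\widetilde F(y)\|\le\mu\delta/3<\mu\|d\|/2.$$

Also $\widetilde F(x^k)=\widetilde F(y)+Ad$ for some $A\in\mathcal A$. By (5.1), $s^k_i=\operatorname{sign}(\phi_i(d))$ whenever $\phi_i(d)\ne0$. Every update therefore doubles $w_k(y)$.

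These points $y$ fill a volume of at least $(\delta/(3\kappa))^n$, and $w_N$ has integral one. It follows that $N\le n\log_2(3\kappa/\delta)$.

Consequently, one of the first $\lfloor n\log_2(3\kappa/\delta)\rfloor+1$ iterates is within $\delta$ of $x^*$. By (2.3), the one with the smallest value of $\|\widetilde F\|$ is within $\kappa\delta=\varepsilon$. $\square$

We turn to the lower bound. For $n\ge2$ and $K>1$, let $\mathcal F_K$ be the class of systems

$$F_1(x)=f_1(x_1)+g_n(x_n),\qquad F_i(x)=f_i(x_i)-g_{i-1}(x_{i-1}),\quad i=2,\dots,n, \tag{5.2}$$

that have a root in $\Omega$, where $f_j,g_j\in C^\infty[0,1]$ have derivatives in $[1/K,K]$. No bound is imposed on higher derivatives.

The Jacobian determinant is $\prod_jf_j'+\prod_jg_j'$, which is positive for all admissible values of the entries. So these systems are separable and share one regular interval enclosure. Both Corollary 4.1 and Theorem 5.1 apply to them.

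THEOREM 5.2. *For every $n\ge2$ and $\eta\in(0,1)$ there are $K$ and $c$, independent of $\varepsilon$, with the following property. A deterministic method that locates the root of every system in $\mathcal F_K$ within $\varepsilon$, using at most $N$ queries in $\Omega$, must have*

$$N\ge(1-\eta)\,n\log_2(1/\varepsilon)-c.$$

*This holds even if a query at $x$ returns the values and all derivatives of every $f_j$ and $g_j$ at $x_j$.*

*Proof.* Fix an integer $r\ge1$ such that

$$\frac{r}{r+1+n\log_2(4nr)}\ge1-\eta, \tag{5.3}$$

and put $\omega=1/(4nr)$ and $K=2^{r+3}$.

We answer the queries adaptively. At any moment, the values of $f_j$ and $g_j$ have been fixed at finitely many nodes, which include $0$, $1$ and all queried values of $x_j$. By *slopes* we mean the divided differences between consecutive nodes. Unless stated otherwise, a new node receives its values by linear interpolation, which creates no new slope. Every reported first derivative is $1$, and every higher derivative is $0$.

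A *frame* consists of intervals $I_j$ between consecutive nodes, a number $v>0$, and numbers $\beta_1,\dots,\beta_{n+1}$ with $\beta_{n+1}=-\beta_1$. We require that, at the left and right ends of $I_j$ respectively,

$$f_j=\beta_j\mp v,\qquad g_j=\beta_{j+1}\mp v. \tag{5.4}$$

The frame is *standard of size $\lambda$* if $|I_j|=2v=\lambda$ for all $j$. Initially $I_j=[0,1]$, $v=1/2$ and $\beta=0$.

From a standard frame we run phases $J=1,\dots,n$, each answering $r$ queries. Phase $J$ will multiply $2v/|I_J|$ by $2^r$ and leave the other ratios $2v/|I_j|$ unchanged. In particular, $|I_J|=2v$ when phase $J$ begins.

*Answers during phase $J$.* Start with $I=I_J$. Whenever $x_J$ is interior to $I$, replace $I$ by the longer of the two parts into which $x_J$ divides it. Fix $f_J(x_J)$ and $g_J(x_J)$ so that both slopes on the discarded part are $1/4$. All other answers are given by interpolation.

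After $r$ queries, $2^{1-r}v\le|I|\le2v$. The values at the ends of $I$ have moved inward from those in (5.4) by at most $v/2$.

*The next frame.* For $j\neq J$, parametrize $I_j$ increasingly and affinely by $t\in[-1,1]$. The answers given in $I_j$ are $f_j=\beta_j+tv$ and $g_j=\beta_{j+1}+tv$. For each queried position, mark $t$ if $j<J$ and mark $-t$ if $j>J$.

There are fewer than $nr$ marks. Dividing $[-1/4,1/4]$ into $nr$ equal parts, we find a part $[\theta-\omega,\theta+\omega]$ with no mark in its interior. Set

$$v'=\omega v,\qquad \beta_j'=\beta_j+\theta v\ \ (j\le J),\qquad \beta_j'=\beta_j-\theta v\ \ (j>J).$$

Then $\beta'_{n+1}=-\beta'_1$. For $j<J$, let $I_j'$ correspond to $[\theta-\omega,\theta+\omega]$. For $j>J$, let it correspond to $[-\theta-\omega,-\theta+\omega]$. These intervals have no interior nodes, and interpolation gives the end values required by (5.4).

Let $I_J'$ be concentric with $I$ and have length $2^{-r}\omega|I_J|$. Assign its end values by (5.4), using $v'$ and $\beta'$. They lie within $v/4$ of $\beta_J$ for $f_J$, and within $v/4$ of $\beta_{J+1}$ for $g_J$.

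Each of the two remaining pieces of $I$ has length in $[2^{-r-1}v,v]$. Across it, both functions increase by an amount in $[v/4,5v/4]$. The new slopes therefore lie in $[1/4,2^{r+2}]$. The ratios $2v/|I_j|$ have changed as announced.

*Return to a standard frame.* After the $n$ phases, every interval has length $2^{-r}\omega^n\lambda$ and slope $2^r$. Replace each by its middle half, of length

$$\lambda'=q\lambda,\qquad q=2^{-r-1}\omega^n.$$

Keep the $\beta_j$, and assign end values by (5.4) with $v=\lambda'/2$. The discarded pieces have slope $2^{r+1}-1$. Thus a cycle of $nr$ queries leads from a standard frame of size $\lambda$ to one of size $q\lambda$, with all slopes in $[1/4,2^{r+2}]$.

*Two indistinguishable systems.* Answer up to $N$ queries of the method, and add dummy queries to complete $\ell=\lceil N/(nr)\rceil$ cycles. The final frame has size $\lambda=q^\ell$. Let $a_j$ be the left end of $I_j$. Add either the nodes $p_j=a_j+\lambda/4$ for all $j$, or the nodes $p_j=a_j+3\lambda/4$ for all $j$. In both cases set

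$$f_j(p_j)=\beta_j,\qquad g_j(p_j)=\beta_{j+1}.$$

The new slopes are $2$ and $2/3$, and $p$ solves (5.2).

It remains to interpolate smoothly. Between consecutive nodes with slope $\sigma$, take the derivative to be $1+(\sigma-1)\zeta$. Here $\zeta$ is smooth, vanishes near both nodes, has mean one, and satisfies $0\le\zeta\le7/6$. The resulting functions have derivatives in $[1/K,K]$ and reproduce every answer.

We obtain two systems in $\mathcal F_K$ on which the method gives the same output, although their roots are $\lambda/2$ apart. Hence $q^\ell\le4\varepsilon$, and by (5.3)

$$N\ge nr\left(\frac{\log_2(1/\varepsilon)-2}{r+1+n\log_2(4nr)}-1\right)\ge(1-\eta)n\log_2(1/\varepsilon)-n(r+2).\qquad\square$$

So $n$ is the smallest coefficient of $\log_2(1/\varepsilon)$ valid for all enclosures, in Corollary 4.1 and in Theorem 5.1 alike.

**6. Applications.** We now implement Step 1 of the PLB method for structured systems. The linear complementarity problem with data $(M,q)$ is

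$$\xi\ge0,\qquad M\xi+q\ge0,\qquad \xi^T(M\xi+q)=0.$$

If $M$ is a P-matrix, it has a unique solution, which pivoting methods find in finitely many steps [6]. We use the following version of the abs-normal reduction of [8].

LEMMA 6.1. *Let $G:\mathbb R^n\to\mathbb R^n$ be computed by affine operations and $p$ binary maxima or minima. Suppose that replacing each maximum or minimum by any convex combination of its arguments always gives a nonsingular affine mapping. Then $G(x)=0$ reduces by linear algebra to a P-LCP of order $p$.*

*Proof.* Write $\max\{\alpha,\beta\}=\alpha+(\beta-\alpha)^+$ and $\min\{\alpha,\beta\}=\alpha-(\alpha-\beta)^+$. Collecting the positive parts in a vector $\xi\in\mathbb R^p$ gives

$$G(x)=Ax+B\xi+b,\qquad \xi=(Cx+L\xi+c)^+,$$

with $L$ strictly lower triangular. The replacements in the statement amount to setting $\xi=\Theta(Cx+L\xi+c)$, where $\Theta$ is diagonal with entries in $[0,1]$. Hence

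$$A_\Theta=A+B(I-\Theta L)^{-1}\Theta C$$

is nonsingular for every such $\Theta$. In particular $A$ is nonsingular.

Substituting $x=-A^{-1}(B\xi+b)$ turns $G(x)=0$ into the complementarity problem with

$$M=I-L+CA^{-1}B,\qquad q=CA^{-1}b-c.$$

Taking the two Schur complements, we get

$$\det A\,\det(I-\Theta+\Theta M)=\det\begin{pmatrix}A&B\\-\Theta C&I-\Theta L\end{pmatrix}=\det A_\Theta.$$

So $\det(I-\Theta+\Theta M)$ never vanishes. It equals one at $\Theta=0$, and is therefore positive. Its values at the matrices $\Theta$ with entries $0$ and $1$ are the principal minors of $M$. $\square$

The hypothesis concerns all combinations of branches, including those that no $x$ realizes. The representation of $F_T$ must be chosen with this in mind.

THEOREM 6.1. *Fix an integer $s\ge3$, and suppose that either*

*(a) $F$ is separable and satisfies Assumption 1, or*

*(b) each $F_i$ depends on a known set of at most $s$ variables, and Assumption 2 holds.*

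*Then each of the at most $nm+1$ subproblems of the PLB method reduces to one P-LCP. It can be formed without knowledge of $\mathcal A$, with a number of evaluations and arithmetic operations polynomial in $n$ and $m$. In case (a) its order is at most $n(nm+2)$.*

*Proof.* (a) By (3.2), $F_T(x)=\sum_j\widehat\gamma_j(x_j)$. Each $\widehat\gamma_j$ is continuous and piecewise linear on $\mathbb R$, with breakpoints $t_1<\dots<t_\nu$ forming $T_j$ and successive slopes $c_0,\dots,c_\nu\in C_j$. Compute

$$v_0=x_j,\qquad v_k=\max\{v_{k-1},t_k\},\quad k=1,\dots,\nu.$$

Comparing slopes on each cell shows that

$$\widehat\gamma_j(x_j)=\text{const}+\sum_{k=0}^{\nu-1}c_k(v_k-v_{k+1})+c_\nu v_\nu.$$

When the maxima are replaced by convex combinations, $v_k$ becomes affine in $x_j$ with a slope $\lambda_k$, where $1=\lambda_0\ge\dots\ge\lambda_\nu\ge0$. Column $j$ of the resulting matrix is

$$\sum_{k=0}^{\nu-1}(\lambda_k-\lambda_{k+1})c_k+\lambda_\nu c_\nu\in C_j.$$

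The matrix belongs to $\mathcal A$, so Lemma 6.1 applies with $p=\sum_j|T_j|\le n(nm+2)$.

(b) On $\Omega$, component $i$ of $F_T$ is a continuous piecewise linear function $G_i$ of at most $s$ variables. It is determined by at most $(nm+2)^s$ values of $F_i$ and has at most $Q=s!(nm+1)^s$ affine pieces. By (3.3), the partial derivatives of each piece are difference quotients of $F_i$. So its gradient lies in row $i$ of $\mathcal A$.

We use the max-min representation of [17]. Let $g$ be continuous and piecewise linear on a cube. Let $\mathcal R$ be the set of full-dimensional regions into which the cube is cut by the hyperplanes where two distinct affine pieces agree. Then, on the cube,

$$g=\max_{D\in\mathcal R}\ \min\{\ell:\ \ell\text{ is an affine piece of } g,\ \ell\ge g\text{ on }D\}.$$

For $g=G_i$ there are $O(Q^{2s})$ regions. Since $s$ is fixed, they can be enumerated in polynomial time.

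Now write $F_T(x)=G(Px)+A_0(x-Px)$, computing $(Px)_j=\min\{\max\{x_j,0\},1\}$ once for each $j$. After the replacements of Lemma 6.1, $P$ has a diagonal linear part $\Lambda$ with entries in $[0,1]$. The gradient of each $G_i$ becomes a convex combination of gradients of its pieces. As $\mathcal A$ is an interval matrix, $G$ then has a linear part $B\in\mathcal A$. The resulting matrix $B\Lambda+A_0(I-\Lambda)$ lies in $\mathcal A$, and Lemma 6.1 applies. $\square$

The method evaluates $F$ only at dyadic points, so the reduction is also valid in the bit model.

COROLLARY 6.1. *Consider systems as in case (a) or case (b) whose values at dyadic points are rational and computable exactly in polynomial time. In either case, the problem of locating $x^*$ within $\varepsilon$, with $\varepsilon$ and an upper bound on $\kappa$ given in binary, is polynomial-time Turing equivalent to the P-LCP.*

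*Proof.* By (4.1), a value of $m$ polynomial in the input length suffices. All nodes have $O(m)$ bits, so the problems formed in Theorem 6.1 have polynomial length.

Conversely, let $M$ be an integer P-matrix and $q$ an integer vector. The zero $x$ of

$$F(x)=Mx^+-x^-+q$$

gives the solution $\xi=x^+$ of the complementarity problem. This mapping is separable, and we may take $C_j$ to be the segment from $e_j$ to $Me_j$. The determinant of each matrix in this enclosure is a convex combination of principal minors of $M$, the empty minor included. So it is at least one.

Cramer's rule now gives bounds of polynomial length for $\kappa$ and for the numerators and denominators of $x$. Hence a cube containing $x$ is available, and $x$ can be recovered by continued fractions from polynomially many correct bits. This settles case (a).

For case (b), introduce unknowns $v_j=|x_j|$ and write

$$F=\tfrac12(M+I)x+\tfrac12(M-I)v+q.$$

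Introduce further unknowns for the partial sums, so that each equation has at most three variables. The only nonconstant entries of the interval enclosure come from the slopes $\theta_j\in[-1,1]$ of $|x_j|$. Eliminating the new unknowns leaves the matrix $\frac12(M+I)+\frac12(M-I)\operatorname{diag}(\theta)$, whose columns lie in the segments $C_j$. So all determinants in the enclosure have modulus at least one, and the same argument applies. $\square$

**Systems given by a program.** Case (b) also covers dense systems whose regularity is verified by interval differentiation. Suppose $F$ is computed from $v_j=x_j$, $j\le n$, by unary or binary operations

$$v_k=\varphi_k(v_{a(k)},v_{b(k)}),\qquad a(k),b(k)<k,\quad k=n+1,\dots,N,$$

and that $n$ of the $v_k$ are the outputs. Let $V_j=[0,1]$ for $j\le n$. For $k>n$, let $V_k$ be a nondegenerate compact interval containing $\varphi_k(V_{a(k)}\times V_{b(k)})$, and assume that $\varphi_k$ is continuously differentiable on this product. Forward differentiation, with intervals enclosing the partial derivatives of the $\varphi_k$ there, produces an interval matrix $\mathcal J$.

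Suppose $\mathcal J$ is regular, and consider the $N$ equations

$$v_k-\varphi_k(v_{a(k)},v_{b(k)})=0\quad(k>n),\qquad v_k=0\quad(k\text{ an output})$$

on $V_1\times\dots\times V_N$. This system is equivalent to (1.1), and it falls under case (b) with $s=3$.

Indeed, let $d$ be a null vector of a matrix in its interval Jacobian. Then $d_k=\delta_kd_{a(k)}+\delta_k'd_{b(k)}$, with coefficients in the derivative intervals. By the inclusion property of interval arithmetic, the output components of $d$ equal $J(d_1,\dots,d_n)^T$ for some $J\in\mathcal J$. These components vanish, so $d_1=\dots=d_n=0$ and then $d=0$. Theorem 6.1 therefore applies with $N$ in place of $n$.

**Complementarity problems.** Let $F$ be separable and continuously differentiable, with $F'(x)$ a P-matrix throughout $\Omega$. Take $C_j$ to be the convex hull of $\partial_jF(\Omega)\cup\{e_j\}$. By multilinearity this enclosure is regular, and we may choose $A_0=I$. Then (2.1) is the normal map [18], and $Px^*$ solves the mixed complementarity problem defined by $F$ and $\Omega$. Theorems 4.1 and 6.1 apply without change.
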